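\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Kc}{K_{\mathrm c}}
\newcommand{\KT}{K_{\mathrm T}}
\newcommand{\tc}{t_{\mathrm c}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Inverse Kuramoto Series Converges Exactly up to\\ the Critical Coupling on Generic Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synchronized state of a strongly coupled Kuramoto network has an explicit Taylor expansion. Huang, Jafarpour and Bullo truncated this series to obtain approximate synchronization tests, and found it accurate far outside its proven domain of convergence. We determine exactly where it converges on dense mixing graphs, a class containing almost every graph, for i.i.d.\ natural frequencies with all moments finite. With probability tending to one, and simultaneously for all coupling strengths, the series converges if and only if the network has an equilibrium anywhere on the torus. The critical coupling of the finite network therefore equals the growth rate of the Taylor coefficients, and at every larger coupling the series sums to a stable state. The terms of order at most $k$ give the critical coupling within a relative error $16k^{-1/2}+o(1)$. For Erd\H{o}s--R\'enyi graphs with mean degree much larger than $\log n$ and any nondegenerate frequency law, the convergence threshold and the critical coupling agree asymptotically.
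\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
The Kuramoto model is a standard description of synchronization in biological, chemical and electrical networks~\cite{DB}. A basic problem is to find its critical coupling, the least coupling strength at which all oscillators can lock to one frequency. Exact answers are known for trees~\cite{JMB,DCB}, complete graphs~\cite{AR,MS,VM} and complete bipartite graphs~\cite{VM2}. For general topologies there are sufficient conditions~\cite{JMB,JB,NC}, and others are tailored to dense graphs~\cite{Ling}. There is also the linear test of D\"orfler, Chertkov and Bullo~\cite{DCB}, which is often accurate but is neither necessary nor sufficient. States whose phase differences lie below $\pi/2$ can be certified through convex optimization~\cite{Bacic}, but stable states often persist beyond that range. For large random networks with bounded frequencies, Bramburger and Holzer~\cite{BH} use graphon limits to obtain existence, stability and, in some cases, the limiting critical coupling.

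Huang, Jafarpour and Bullo~\cite{HJB} proposed a systematic route to sharp tests. They computed the Taylor series of the inverse Kuramoto map by a recursion whose first term is the vector used in~\cite{DCB}, and they truncated it to get a hierarchy of approximate tests. Their convergence theorem, and the improved one for the edge flows in~\cite{JHB}, require the first term to be small relative to the norm of a projection matrix. Their simulations suggest that much more is true. The value of the approach thus rests on one question: \emph{does the series converge whenever the network can synchronize?}

There are two obstacles. The radius of convergence may be set by a nonreal singularity with no dynamical meaning. Equilibria may also exist on other branches after the branch described by the series has ended.

\paragraph*{Contribution}
We show that neither obstacle occurs on a dense mixing network whose frequencies are uncorrelated with its topology. Theorem~\ref{thm:main} proves this under deterministic hypotheses. Theorem~\ref{thm:dense} verifies them, with probability tending to one, on every dense mixing graph with i.i.d.\ frequencies having all moments finite. On these networks the Taylor terms $A_k(\eta)$ of~\cite{HJB} give the exact formula
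\[
\Kc=\limsup_{k\to\infty}\|A_k(\eta)\|_\infty^{1/k}
\]
for the critical coupling. This is an identity for the finite network, with no error term. To our knowledge, it is the first exact formula for $\Kc$ that covers almost every graph. On the same networks, any equilibrium, even an unstable one, guarantees a stable one at every larger coupling, and the truncation errors obey bounds independent of the size. Theorem~\ref{thm:sparse} gives an asymptotic form of the identity for Erd\H{o}s--R\'enyi graphs with mean degree much larger than $\log n$. Without a hypothesis on the frequencies the identity is false, even on dense mixing graphs (Remark~\ref{rem:ring}).

We work with local order parameters. Restrepo, Ott and Hunt~\cite{ROH} derived an approximate closed system for their moduli by neglecting the signed contributions of the frequencies. That system has a positivity property, and positive implicit systems are classically known to have a real dominant singularity~\cite[Ch.~VII]{FS}. The true equations lack this property, and an approximation argument alone cannot give an exact identity. Our main step compares a complex solution directly with a real equilibrium at the critical coupling. The signed terms turn out to be small relative to the \emph{gap between these two solutions}, while mixing spreads the positive effect of that gap to every node.

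\section{Notation}
Functions, products, quotients and inequalities of vectors are taken entrywise, and a scalar added to a vector is added to every entry. We write $\circ$ for the entrywise product when this helps reading, $[x]$ for the diagonal matrix of $x$, and $\one$ for the all-ones vector. For $x\in\C^n$ we put $\av{x}=\frac1n\sum_ix_i$ and use the \emph{normalized} norms $\|x\|_1=\av{|x|}$ and $\|x\|_2=\av{|x|^2}^{1/2}$. The maximum norm and its induced matrix norm are both written $\|\cdot\|_\infty$. Square roots and $\arcsin$ are principal branches. We use the expansion
\begin{equation}\label{eq:sqrt}
1-\sqrt{1-z}=\sum_{k\ge1}\gamma_kz^k\quad(|z|\le1),\qquad \gamma_1=\tfrac12,\quad\gamma_k>0 .
\end{equation}

The graph $G$ is undirected and connected, with $n$ nodes and nonnegative weights $A=(a_{ij})$. It has degree vector $d=A\one$, incidence matrix $B$, diagonal edge-weight matrix $\mathcal A$, Laplacian $L=B\mathcal AB^\top$ and cutset projection $\mathcal P=B^\top L^\dagger B\mathcal A$. The matrix $W=[d]^{-1}A$ defines a random walk with stationary law $\mu_i=d_i/\sum_jd_j$, and $\mu_iW_{ij}=\mu_jW_{ji}$. The stationary walk is denoted by $X_0,X_1,\dots$. ``With high probability'' means with probability tending to one as $n\to\infty$.

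\section{Heterogeneous Kuramoto model}
For a coupling strength $K>0$, consider
\[
\dot\theta=\omega-KB\mathcal A\sin(B^\top\theta).
\]
We work in the rotating frame where $\av\omega=0$, and assume $\omega\ne0$. With $t=1/K$, the equilibria are the real solutions of
\begin{equation}\label{eq:bal}
t\omega=B\mathcal A\sin(B^\top\theta).
\end{equation}
The rotations of an equilibrium form a \emph{synchronization manifold}. It is locally exponentially stable if $B\mathcal A[\cos(B^\top\theta)]B^\top$ is positive definite on $\one^\perp$. The \emph{critical coupling} is
\[
\Kc=\min\{K>0\mid\text{a synchronization manifold, stable or not, exists}\}.
\]
The minimum is attained because the torus is compact.

Up to rotation, \eqref{eq:bal} has a unique holomorphic solution near $t=0$ with $\theta(0)=0$. Put $\eta=B^\top L^\dagger\omega$. By~\cite{HJB}, the Taylor series of $B^\top\theta(t)$ is the \emph{inverse Kuramoto series}
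\begin{equation}\label{eq:series}
\sum_{k\ge1}A_k(\eta)\,t^k ,
\end{equation}
where $A_1(\eta)=\eta$, the terms of even order vanish, and for $k\ge3$
\[
A_k(\eta)=\mathcal P\sum_{j\ge1}\frac{(-1)^{j+1}}{(2j+1)!}\sum_{k_1+\dots+k_{2j+1}=k}A_{k_1}(\eta)\circ\dots\circ A_{k_{2j+1}}(\eta).
\]
Convergence always refers to \eqref{eq:series} as a power series in $t$. Its radius of convergence is $1/\KT$, where
\[
\KT=\limsup_{k\to\infty}\|A_k(\eta)\|_\infty^{1/k}.
\]
By the identity theorem, the sum gives an equilibrium for every $K>\KT$. Hence $\KT\ge\Kc$ on every network.

We use two more quantities. The first needs only finitely many Taylor terms, and the second is the full-locking threshold of the approximate system of~\cite{ROH}:
\begin{align*}
K^{(k)}&=\max_{1\le j\le k}\big(\|A_j(\eta)\|_\infty/4\big)^{1/j},\\
K_*&=\min\big\{K>0\ \big|\ |\omega|\le K\sqrt{1-b^2}\circ Ab\ \text{ for some } b\in[0,1]^n\big\}.
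\end{align*}

\section{Synchronization and convergence of the series}
Define the normalized frequencies $\nu=[d]^{-1}\omega/\|[d]^{-1}\omega\|_\infty$ and the matrix $V=W[\nu^2]$.

\begin{definition}[\textbf{Generic dense network}]
Let $M\ge2$ and $\delta>0$, and let $\ell\ge2$ be even. The pair $(G,\omega)$ is \emph{$(M,\ell,\delta)$-generic} if
\begin{enumerate}
\item[(H1)] $W_{ij}\le M/n$ for all $i,j$;
\item[(H2)] $(V^{\ell-1}W)_{ij}\ge1/(Mn)$ for all $i,j$;
\item[(H3)] $\|W[\nu\circ g(Wu)]W\|_\infty\le\delta$ for every $u\in\C^n$ with $\|u\|_1\le2$ and every $1$-Lipschitz $g:\C\to\C$ with $|g|\le1$.
\end{enumerate}
\end{definition}

Condition (H1) expresses density. Condition (H2) says that the walk mixes in $\ell$ steps through nodes whose frequencies are not negligible. Condition (H3) says that the frequencies are nearly uncorrelated with the neighborhoods of the graph.

\begin{theorem}[\textbf{Exact synchronization test}]\label{thm:main}
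For every even $\ell\ge2$ there is a constant $C_0$ such that every $(M,\ell,\delta)$-generic pair with $\delta\le M^{-C_0}$ has the properties below.
\begin{enumerate}[(i)]
\item $\KT=\Kc$. Moreover, for every $K>0$ these four conditions are equivalent:
\begin{enumerate}[(a)]
\item a synchronization manifold exists at coupling $K$;
\item $K\ge\Kc$;
\item the series \eqref{eq:series} converges at $t=1/K$;
\item $\|A_k(\eta)\|_\infty\le4K^k$ for all $k\ge1$.
\end{enumerate}
When they hold, the convergence is absolute.
\item For $K>\Kc$ the sum of the series is $B^\top\theta^*$, where $\theta^*$ lies on a locally exponentially stable synchronization manifold. For odd $k$,
\[
\Big\|B^\top\theta^*-\sum_{j\le k}A_j(\eta)K^{-j}\Big\|_\infty\le\frac{4(\Kc/K)^{k+2}}{1-(\Kc/K)^2}.
\]
\item $|\Kc/K_*-1|\le8\delta^{1/3}$, and for every $k\ge1$,
\[
\big(1-16\max\{k^{-1/2},\delta^{1/3}\}\big)\Kc\le K^{(k)}\le\Kc .
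\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the results of the Appendix. Rescale $\omega$ so that $\omega=[d]\nu$, and put $\tc=1/\Kc$ and $t_*=1/K_*$.

Regarding part (i), Theorem~\ref{thm:branch} shows that $B^\top\theta(t)$ is holomorphic and bounded by $4$ on $|t|<\tc$. Cauchy's estimate gives $\|A_k(\eta)\|_\infty\le4\Kc^k$. Therefore $\KT=\Kc$, and (b) implies (d). Each of (c) and (d) implies $K\ge\KT$, which is (b). Conditions (a) and (b) are equivalent because equilibria exist at $\Kc$ and at every $K>\KT$.

It remains to prove absolute convergence at $t=\tc$. Near $t=0$, the functions $e^{\ii(\theta_i-\theta_1)}$ form a nondegenerate solution of a polynomial system, so they are algebraic in $t$. Thus each $f=(\theta_i-\theta_j)'$ is algebraic, is holomorphic in the disc, and has a bounded primitive there. It has finitely many singularities on the boundary circle. At each of them its leading Puiseux exponent exceeds $-1$, since otherwise the primitive would be unbounded. So $f=\sum_kf_kt^k$ lies in the Hardy space $H^1$ of the disc. Hardy's inequality~\cite[Sec.~3.6]{Duren} then gives $\sum_k|f_k|\tc^k/(k+1)<\infty$, as required.

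Regarding part (ii), the symmetric matrix $B\mathcal A[\cos(B^\top\theta(t))]B^\top$ equals $L$ at $t=0$. By Theorem~\ref{thm:branch} it is nonsingular on $\one^\perp$ for $0\le t<\tc$, so it stays positive definite there. The error bound follows by summing the coefficient bounds.

Regarding part (iii), Lemmas~\ref{lem:approx} and~\ref{lem:critical}(i) give
\[
(1-8\delta^{1/3})\tc\le t_*,\qquad (1-\delta^{1/3})t_*\le\tc .
\]
These imply the first claim. The bound $K^{(k)}\le\Kc$ follows from (d).

For the lower bound put $R=1/K^{(k)}$, $a=k^{-1/2}$ and $\epsilon=\max\{a,\delta^{1/3}\}$. We may assume $\epsilon<1/16$. Let $p(t)$ be the Taylor polynomial of $\theta(t)$ of order $k$. For $|t|\le Re^{-a}$ we have $\|B^\top p(t)\|_\infty\le4/a$, so $\sum_jW_{ij}\sin(p_i-p_j)$ has modulus at most $e^{4/a}$ there. This function agrees with $t\nu_i$ through order $k$. By Cauchy's estimate, at $t=\min\{2,Re^{-6a}\}$ the two differ by at most
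\[
e^{4/a}\sum_{j>k}e^{-5aj}\le\tfrac15\sqrt k\,e^{-\sqrt k}\le\frac1k\le\epsilon^2 .
\]
Lemma~\ref{lem:approx} gives $(1-8\epsilon)t\le t_*\le1$. Hence $t<2$, so $t=Re^{-6a}$, and
\[
K^{(k)}\ge e^{-6a}(1-8\epsilon)K_*\ge(1-6\epsilon)(1-8\epsilon)(1-\epsilon)\Kc\ge(1-16\epsilon)\Kc .\qedhere
\]
\end{proof}

\begin{remark}
The tests of~\cite{HJB} compare the partial sums of \eqref{eq:series} with an angle $\gamma<\pi/2$. Suppose that an equilibrium with $\|B^\top\theta\|_\infty\le\gamma$ exists at every coupling $K'\ge K$. It is unique and nondegenerate~\cite[Theorem~10]{JB}, so it is analytic in $t$. Under the hypotheses of Theorem~\ref{thm:main} it is therefore given by the sum of the series. Thus the limit of the hierarchy also finds exactly where this phase constraint is first violated as the coupling decreases.
\end{remark}

\section{Random networks}
In this section $\omega=\xi-\av\xi$, where $\xi_1,\dots,\xi_n$ are i.i.d., are independent of $G$, and have a fixed law that is not a point mass.

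Call $G$ \emph{$(M,\ell)$-mixing} if $W_{ij}\le M/n$ and $(W^\ell)_{ij}\ge1/(Mn)$ for all $i,j$. The Erd\H{o}s--R\'enyi graph $G(n,\frac12)$ is $(3,2)$-mixing with high probability, so the class contains almost every graph. It also contains, with $M$ and $\ell$ depending only on $\varepsilon>0$,
\begin{itemize}
\item every unweighted graph of minimum degree at least $(\frac12+\varepsilon)n$;
\item every unweighted graph of minimum degree at least $\varepsilon n$ for which the nontrivial eigenvalues of $W$ lie in $[-1+\varepsilon,1-\varepsilon]$.
\end{itemize}
Heterogeneous degrees and community structure are therefore allowed.

\begin{theorem}[\textbf{Dense mixing graphs}]\label{thm:dense}
For every $\ell\ge1$ there is $a>0$ with the following property. If $G$ is $(n^a,\ell)$-mixing and all moments of $\xi_1$ are finite, then with high probability, uniformly in $G$, all conclusions of Theorem~\ref{thm:main} hold with $\delta=n^{-1/6}$.
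\end{theorem}

\begin{proof}
The lower bound on $W^\ell$ passes to $W^{\ell+1}$, so we may take $\ell$ even. We may also assume $\mathbb E\xi_1=0$. Choose $a<1/150$ with $7a\ell C_0\le1/6$. It suffices to show that $(G,\omega)$ is $(n^{7a\ell},\ell,n^{-1/6})$-generic with high probability. Condition (H1) is immediate.

Stationarity gives $n^{-a-1}\le\mu_j\le n^{a-1}$, so $\lambda_j=\min_id_i/d_j$ lies in $[n^{-2a},1]$. Note that $\nu=\lambda\omega/\|\lambda\omega\|_\infty$. Choose $s>0$ with $q=\mathbb P(|\xi_1|\ge2s)>0$, and let $\chi_j$ be the indicator of $|\xi_j|\ge2s$. With high probability $\|\xi\|_\infty\le n^a$, $|\av\xi|\le n^{-1/3}$ and $\chi\ne0$. For large $n$ these imply
\[
sn^{-2a}\le\|\lambda\omega\|_\infty\le2n^a,\qquad \nu^2\ge n^{-7a}\chi .
\]

Consider (H2). By Hoeffding's inequality, with high probability every entry of $W[\chi-q]W$ has modulus at most $n^{2a-3/2}\log n$. Replace the factors $[\chi]$ in $(W[\chi])^{\ell-1}W$ by $q$, one at a time. In each error term, the matrix to the left of $W[\chi-q]W$ has row sums at most $1$, and the matrix to its right has column sums at most $n^a$. Hence every entry of $(W[\chi])^{\ell-1}W$ is at least
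\[
q^{\ell-1}n^{-a-1}-\ell n^{3a-3/2}\log n\ge n^{-2a-1}.
\]
Together with $\nu^2\ge n^{-7a}\chi$, this proves (H2).

Consider (H3), and put $\gamma=n^{-1/5}$. We build a net by Maurey's sampling argument~\cite{Pisier}. If $\|u\|_1\le2$, then $Wu$ is a convex combination of the $4n$ vectors obtained by multiplying a column of $W$ by $\pm4n$ or $\pm4n\ii$. These vectors have maximum norm at most $4n^a$. By Hoeffding's inequality, some average of $O(n^{2a}\gamma^{-2}\log n)$ of them is within $\gamma$ of $Wu$ in the maximum norm. On the disc of radius $4n^a$, the admissible functions $g$ have a $\gamma$-net of size $\exp O(n^{2a}\gamma^{-2}\log n)$, obtained by classifying them by their rounded values on a grid of mesh $\gamma/10$. So the vectors $g(Wu)$ have a deterministic $2\gamma$-net $\mathcal F$ in the unit ball of the maximum norm, with
\[
\log|\mathcal F|=O(n^{2a+2/5}\log^2n).
\]

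Truncate the $\xi_j$ at $n^a$. This changes their mean by $O(1/n)$, and with high probability changes none of their values. For fixed $f\in\mathcal F$ and $i,k$, Hoeffding's inequality for the truncated variables gives
\[
\Big|\sum_jW_{ij}\lambda_j\xi_jf_jW_{jk}\Big|\le n^{3a-1}\gamma
\]
except with probability $4\exp(-cn^{3/5})$, for some $c>0$. A union bound covers all $f,i,k$. Adding the error of the net and the contribution of $\av\xi$, every entry of $W[\lambda\omega\circ g(Wu)]W$ has modulus at most $4n^{3a-1}\gamma$. The norm in (H3) is thus at most $(4/s)n^{5a-1/5}\le n^{-1/6}$ for large $n$.
\end{proof}

\begin{remark}\label{rem:ring}
A hypothesis on the frequencies is needed. On the unweighted $6$-cycle take $\omega=(1,-1,0,0,0,0)^\top$, with nodes $1$ and $2$ adjacent. Along the branch described by the series, $\Delta=\theta_1-\theta_2$ satisfies $t=\sin\Delta+\sin(\Delta/5)$. This function has its first positive critical point in $(\pi/2,\pi)$, so $1/\KT\le1+\sin(\pi/5)<1.6$. However, $\Delta=5\pi/2$ gives an equilibrium at $t=2$. Hence $\KT>\frac54\Kc$.

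Now replace each node by a clique of $n/6$ nodes with the same frequency, and each edge by a complete bipartite graph. Both the series and the equilibrium lift to this graph, with $K$ rescaled by $6/n$. The graph is $(M,4)$-mixing with $M$ independent of $n\ge12$, and again $\KT>\frac54\Kc$.
\end{remark}

For sparser random graphs we prove asymptotic equality. The limiting value below is the familiar all-to-all threshold, rescaled by the edge probability (compare~\cite{VM,BH}). The point of the theorem is that the series reaches it.

\begin{theorem}[\textbf{Sparse random graphs}]\label{thm:sparse}
Let $G=G(n,p)$ with $np/\log n\to\infty$, and make no moment assumption on $\xi_1$. Then $\KT/\Kc\to1$ in probability. More precisely, both quantities equal $(1+o(1))\|\omega\|_\infty/(np\,t_0)$ in probability, where
\[
t_0=\max_{0\le x\le1}x\Big\langle\sqrt{1-x^2\omega^2/\|\omega\|_\infty^2}\Big\rangle\ \ge\tfrac12 .
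\]
\end{theorem}

\begin{proof}
In this proof only, put $W=A/(np)$, $\nu=\omega/\|\omega\|_\infty$ and $t=\|\omega\|_\infty/(npK)$. The equilibrium equations become $t\nu_i=\sum_jW_{ij}\sin(\theta_i-\theta_j)$. Let $N=W-\frac1n\one\one^\top$. By the matrix and scalar Bernstein inequalities~\cite{Tropp}, the spectral norm $\|N\|$ is $o(1)$ and all degrees are $(1+o(1))np$, in probability. Since $\KT\ge\Kc$, two steps suffice.

\emph{Step 1: the radius of convergence is at least $t_0-o(1)$.}
Condition on $\omega$. Let $x_0$ attain the maximum defining $t_0$, and write $t_0=x_0\varrho_0$, so that $\varrho_0\ge\frac12$. Fix $\epsilon\in(0,\frac12)$ and let
\[
\mathcal K=\{(\varrho,t)\in\C^2\mid |\varrho-1|\le1-(1-\epsilon)\varrho_0,\ |t|\le(1-\epsilon)^2t_0\}.
\]
On $\mathcal K$ we have $\Re\varrho\ge\frac14$ and $|t/\varrho|\le(1-\epsilon)x_0$. For small $y_j=(y_j^+,y_j^-)\in\C^2$, define $(r_j,\psi_j)$ near $(\varrho,0)$, and then $\theta_j$ and $U_j$, by
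\[
r_je^{\pm\ii\psi_j}=\varrho+y_j^\pm,\qquad\theta_j=\psi_j+\arcsin(t\nu_j/r_j),\qquad U_j^\pm=e^{\pm\ii\theta_j}.
\]
For $y_j$ in a closed bidisc depending only on $\epsilon$, the map $U_j$ is holomorphic in $(\varrho,t,y_j)$. It is bounded by some $\Lambda=\Lambda(\epsilon)$ and is $\Lambda$-Lipschitz. Extend it to all $y_j$ by projecting onto the bidisc. When $\|N\|\le1/(2\Lambda)$, the system $y^\pm=NU^\pm(y)$ has a unique solution, by contraction in the Euclidean norm.

We bound its entries by the leave-one-out method, as in~\cite{ZB}. Let $N^{(i)}$ be $N$ with row and column $i$ set to zero. Let $y^{(i)}$ be the corresponding solution, or $0$ if $\|N^{(i)}\|>1/(2\Lambda)$. Then $y^{(i)}$ is independent of row $i$ of $N$, and $y^{(i)}_i=0$. Subtracting the two fixed-point equations gives
\[
|y_i|\le2\Big|\sum_{j\ne i}N_{ij}U_j(y_j^{(i)})\Big|+2\Lambda\|N\| .
\]
By Bernstein's inequality, the sum exceeds a fixed $\gamma>0$ with probability at most $8e^{-cnp}$, where $c=c(\gamma,\epsilon)>0$. When $\|N\|\le1/(2\Lambda)$, the sum is $O(\sqrt n)$-Lipschitz on $\mathcal K$. A union bound over $i$ and over a net of polynomial size gives $\sup_{\mathcal K}\max_i|y_i|=o(1)$. The projection is therefore inactive, and $y$ is holomorphic in $(\varrho,t)$ by the implicit function theorem.

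Uniformly on $\mathcal K$,
\[
\tfrac12\av{U^++U^-}=\big\langle\sqrt{1-t^2\nu^2/\varrho^2}\big\rangle+o(1).
\]
By \eqref{eq:sqrt}, this number is within $1-\varrho_0+o(1)$ of $1$. By Rouch\'e's theorem, the equation $\varrho=\frac12\av{U^++U^-}$ has exactly one root $\varrho(t)$ in the disc. The root is simple, hence holomorphic in $t$. Now sum the identities
\[
U_j^+(\varrho+y_j^-)-U_j^-(\varrho+y_j^+)=2\ii t\nu_j
\]
over $j$. Since $N$ is symmetric and $\av\nu=0$, we get $\av{U^+}=\av{U^-}=\varrho$. Thus $WU^\pm=\varrho+y^\pm$, and the same identities say that $\theta$ solves the equilibrium equations. At $t=0$, uniqueness gives $y^+=y^-$ and so $\theta=0$. The radius of convergence is therefore at least $(1-\epsilon)^2t_0$.

\emph{Step 2: the largest $t$ admitting an equilibrium is at most $t_0+o(1)$.}
By Step 1 we may assume $t\ge\frac14$. The degree bound gives $t\le1+o(1)$.

Suppose the law is unbounded. Then $\|\omega\|_\infty\to\infty$, while the empirical law of the differences $\xi_i-\xi_j$ is tight. Hence $\|\nu\|_2^2=\frac1{2n^2}\sum_{i,j}(\nu_i-\nu_j)^2\to0$. So $t_0\to1$, which settles this case.

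Suppose the law is bounded. Rotate the equilibrium so that $\varrho=\av{e^{\ii\theta}}\ge0$. The equations give $\|t\nu-\varrho\sin\theta\|_2\le\|N\|$. For each $\gamma>0$, a proportion of the nodes bounded away from zero has $|\nu_j|\ge1-\gamma$. Therefore $t\le\varrho+o(1)$. With $x=\min\{1,t/\varrho\}$ we obtain $\|x\nu-\sin\theta\|_2=o(1)$, and so
\[
t=x\av{\cos\theta}+o(1)\le x\big\langle\sqrt{1-x^2\nu^2}\big\rangle+o(1)\le t_0+o(1).\qedhere
\]
\end{proof}

\section{Conclusion}
On generic dense networks, convergence of the inverse Kuramoto series is necessary and sufficient for the existence of a synchronization manifold. There the hierarchy of~\cite{HJB} recovers the exact critical coupling, and a stable state at every larger coupling. For Erd\H{o}s--R\'enyi graphs with $np/\log n\to\infty$ that fall outside Theorem~\ref{thm:dense}, we have proved only asymptotic agreement. We do not claim that the stable state is unique, and our results do not cover networks of bounded degree, such as transmission grids.

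\section*{Appendix}
Throughout the Appendix, $(G,\omega)$ is $(M,\ell,\delta)$-generic and $\omega=[d]\nu$. Equation \eqref{eq:bal} then reads
\begin{equation}\label{eq:norm}
t\nu_i=\sum_jW_{ij}\sin(\theta_i-\theta_j),\qquad\text{with }\ \|\nu\|_\infty=1,\quad\sum_i\mu_i\nu_i=0 .
\end{equation}
We have $\tc=1/\Kc\le1$. The number $t_*=1/K_*$ is the largest $t$ such that $t|\nu|\le\sqrt{1-b^2}\circ Wb$ for some $b\in[0,1]^n$. It lies in $[\frac12,1]$, the lower bound coming from $b=\one/\sqrt2$.

We write $X\lesssim Y$ for $X\le M^CY$, where $C$ depends only on $\ell$ and may change from line to line. Since $M\ge2$, this absorbs numerical constants. The exponent $C_0$ in $\delta\le M^{-C_0}$ is chosen last. Each of the finitely many quantities $M^C\delta^a$ with $a>0$ that occur below is then as small as needed.

Since $V\le W$ entrywise, (H1) and (H2) give
\begin{equation}\label{eq:basic}
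\frac1{Mn}\le\mu_i\le\frac Mn,\qquad (W^k)_{ij}\le\frac Mn\ \ (k\ge1),\qquad\|\nu^2\|_1\ge M^{-2}.
\end{equation}
The last bound holds because the row sums of $V^{\ell-1}W$ lie between $1/M$ and $M\|\nu^2\|_1$. Applying the matrix in (H3) to $\one$ also gives $\|W(\nu\circ g(Wu))\|_\infty\le\delta$.

We begin with the problem that defines $t_*$.

\begin{lemma}\label{lem:mf}
Let $b\in[0,1]^n$, $t\ge0$ and $\epsilon>0$.
\begin{enumerate}[(i)]
\item If $t|\nu|\le\sqrt{1-b^2}\circ Wb+\epsilon$, then $(1-2\epsilon)t\le t_*$.
\item Suppose that $\epsilon\le\frac18$, $t\ge t_*-\epsilon$, and $t|\nu|\le\sqrt{1-b^2}\circ(Wb-m+\epsilon)$ for a vector $m$ with $0\le m\le Wb$. Then
\[
\|\nu^2m\|_1\lesssim\epsilon,\qquad \tfrac1n\#\{j\mid b_j<\rho\}\lesssim\rho+\epsilon/\rho\quad\text{for all }\rho>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Regarding part (i), we may assume $\epsilon<\frac12$. Put $\tilde b=\sqrt{(1-2\epsilon)b^2+\epsilon}$. By the Cauchy--Schwarz inequality,
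\[
\sqrt{1-\tilde b_i^2}\;\tilde b_j\ge(1-2\epsilon)\sqrt{1-b_i^2}\;b_j+\epsilon .
\]
Hence $\sqrt{1-\tilde b^2}\circ W\tilde b\ge(1-2\epsilon)t|\nu|$.

Regarding part (ii), note that $\frac38\le t\le\frac98$. Fix $s\in[\frac14,t]$ and let $\phi_j(r)=\sqrt{1-s^2\nu_j^2/r^2}$ for $r\in(0,2]$ with $r\ge s|\nu_j|$. This function is concave, and its slope is at least $2^{-7}\nu_j^2$. Define $b^{(0)}=b$ and $b^{(k+1)}=\phi(Wb^{(k)}+\epsilon)$. The hypothesis gives $b\le\phi(Wb-m+\epsilon)$, so by induction
\[
b^{(1)}-b\ge2^{-7}\nu^2m\ge0,\qquad b^{(k+1)}-b^{(k)}\ge2^{-7}[\nu^2]W(b^{(k)}-b^{(k-1)})\ge0 .
\]
By (H2),
\[
W(b^{(\ell)}-b)\ge2^{-7\ell}V^{\ell-1}W(b^{(1)}-b)\ge\ell\lambda\one,\qquad\lambda=\frac{2^{-7\ell}}{\ell M}\|b^{(1)}-b\|_1 .
\]
Let $b'=\frac1\ell\sum_{k=1}^\ell b^{(k)}$. Concavity gives $b'\le\phi\big(Wb'-\frac1\ell W(b^{(\ell)}-b)+\epsilon\big)$. Hence
\[
s|\nu|\le\sqrt{1-b'^2}\circ(Wb'-\lambda+\epsilon).
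\]
If $\lambda>\epsilon$, then $Wb'\le1$ yields $s\le(1-\lambda+\epsilon)t_*$. In either case $\lambda\le3\epsilon+2(t-s)$, so
\[
\|b^{(1)}-b\|_1\lesssim\epsilon+t-s .
\]
Taking $s=t$ gives the first claim. For the second we may assume $\rho\le\frac14$, and we take $s=t\sqrt{1-4\rho^2}$. Then $b^{(1)}\ge2\rho$ and $t-s\le5\rho^2$, and the claim follows.
\end{proof}

The next lemma applies to all real phase vectors, with no assumption on their position on the torus.

\begin{lemma}\label{lem:approx}
Let $\delta^{1/3}\le\epsilon\le1$, $t\in[0,2]$ and $\theta\in\R^n$. Put $f_i=\sum_jW_{ij}\sin(\theta_i-\theta_j)$, and suppose $\|f-t\nu\|_\infty\le\epsilon^2$. Define
\[
u=e^{\ii\theta},\qquad h=Wu,\qquad v=u-\ii fh/\max\{|h|,\epsilon\}^2 .
\]
Then $|v|\le1$, and
\[
\|h-Wv\|_\infty\le3\epsilon,\qquad|f|\le\sqrt{1-|v|^2}\circ(|Wv|+3\epsilon),\qquad(1-8\epsilon)t\le t_* .
\]
\end{lemma}

\begin{proof}
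The function $z\mapsto z/\max\{|z|,\epsilon\}^2$ is bounded by $\epsilon^{-1}$ and is $\epsilon^{-2}$-Lipschitz. So (H3) gives $\|h-Wv\|_\infty\le2\delta\epsilon^{-2}+\epsilon\le3\epsilon$. Let $\tilde r=\max\{|h|,\epsilon\}$, which is then at most $|Wv|+3\epsilon$. Since $f=\Im(u\bar h)$,
\[
|v|^2=1-2f^2/\tilde r^2+f^2|h|^2/\tilde r^4\le1-f^2/\tilde r^2 .
\]
This proves $|v|\le1$ and the bound on $|f|$. It follows that $t|\nu|\le\sqrt{1-|v|^2}\circ W|v|+4\epsilon$, and Lemma~\ref{lem:mf}(i) gives the last claim.
\end{proof}

Put $\beta=1/(8\ell M^3)$. Fix $\rho=M^{-C}$ so small that Lemma~\ref{lem:mf}(ii) gives $\#\{j\mid b_j<\rho\}\le\beta n$ whenever $\epsilon\le\rho^2$. Define
\[
\mathcal C=\big\{c\in\C^n\ \big|\ \Re c\ge0,\ \ |1-c^2|\le1,\ \ \#\{j\mid|c_j|<\rho\}\le\beta n\big\}.
\]
For $c\in\mathcal C$ we have $|c|\le\sqrt2$ and $\Re c\ge|c|/\sqrt2$. By (H1), therefore,
\begin{equation}\label{eq:Wc}
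\Re Wc\ge\rho/2 .
\end{equation}

We treat $c$ as a free parameter and consider, for $r,\psi\in\C^n$, the system
\begin{equation}\label{eq:field}
Wu^\pm=re^{\pm\ii\psi},\qquad\av\psi=0,\qquad\text{where }\ u^\pm=e^{\pm\ii\psi}(c\pm\ii x),\quad x=t\nu/r .
\end{equation}
Suppose a solution also satisfies $|x|\le1$ and $c=\sqrt{1-x^2}$. Then
\begin{equation}\label{eq:theta}
\theta=\psi+\arcsin x
\end{equation}
solves \eqref{eq:norm}, because $u^\pm=e^{\pm\ii\theta}$ and $u^+\circ Wu^--u^-\circ Wu^+=2\ii xr=2\ii t\nu$.

\begin{lemma}\label{lem:elim}
There is $\kappa=M^{-C}$ with the following property. Let $\mathcal U$ be the open $\kappa$-neighborhood of $\mathcal C$ in the norm $\|\cdot\|_1$. For $c\in\mathcal U$ and $|t|<2$, system \eqref{eq:field} has exactly one solution $r(c,t),\psi(c,t)$ with $\|r-Wc\|_\infty\le\kappa$ and $\|\psi\|_\infty\le\kappa$. It is holomorphic in $(c,t)$ and commutes with complex conjugation. Moreover, $r$ is even in $t$, $\psi$ is odd in $t$, and
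\[
\Re r\ge\rho/4,\qquad\|r-Wc\|_\infty+\|\psi\|_\infty\lesssim\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a linear estimate.} Define
\[
(\mathcal L_c\psi)_i=\av\psi+\sum_jW_{ij}c_j(\psi_i-\psi_j).
\]
We claim that $\|\mathcal L_c^{-1}\|_\infty\lesssim1$. Let $c\in\mathcal C$, $\|\psi\|_\infty=1$, $f=\mathcal L_c\psi$ and $F=\|f\|_\infty$. We must show $1\lesssim F$.

Multiplying by $\mu_ic_i$ and summing gives $\av\psi\sum_i\mu_ic_i=\sum_i\mu_ic_if_i$. By \eqref{eq:Wc} and stationarity, $\Re\sum_i\mu_ic_i\ge\rho/2$. So $|\av\psi|\lesssim F$. Multiplying instead by $\mu_ic_i\bar\psi_i$ gives
\[
\sum_{i,j}\mu_iW_{ij}\Re(c_ic_j)|\psi_i-\psi_j|^2\lesssim F .
\]
Since $\Re c\ge|\Im c|$ and $\Re(c^2)\ge|c|^4/2$,
\[
\Re(c_ic_j)\ge\sqrt{\Re(c_i^2)\Re(c_j^2)}\ge|c_i|^2|c_j|^2/2 .
\]
With $S=\{j\mid|c_j|\ge\rho\}$, we obtain $\sum_{i,j\in S}\mu_iW_{ij}|\psi_i-\psi_j|^2\lesssim F$.

For $i,j\in S$, the probability that $X_0=i$, $X_\ell=j$ and the walk stays in $S$ is at least
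\[
\mu_i\Big(\frac1{Mn}-\frac{\ell M^2\beta}n\Big)\ge\frac{\mu_i}{2Mn},
\]
by (H2) and \eqref{eq:basic}. The Cauchy--Schwarz inequality along the walk now gives $n^{-2}\sum_{i,j\in S}|\psi_i-\psi_j|^2\lesssim F$. So there is $z\in\C$ with $\frac1n\sum_{j\in S}|\psi_j-z|\lesssim\sqrt F$.

In the identity
\[
(Wc)_i(\psi_i-z)=\sum_jW_{ij}c_j(\psi_j-z)+f_i-\av\psi ,
\]
the indices $j\notin S$ contribute at most $M\beta\rho\|\psi-z\|_\infty\le\frac\rho4\|\psi-z\|_\infty$. By \eqref{eq:Wc}, $\|\psi-z\|_\infty\lesssim F+\sqrt F$. Hence
\[
1\le|\av\psi|+2\|\psi-z\|_\infty\lesssim F+\sqrt F ,
\]
which proves the claim on $\mathcal C$. Since $\|\mathcal L_c-\mathcal L_{c'}\|_\infty\le2M\|c-c'\|_1$, it extends to $\mathcal U$ for small $\kappa$. We also require $M\kappa\le\rho/8$, so that $\|c\|_1\le2$ and $\Re Wc\ge3\rho/8$ on $\mathcal U$.

\emph{Step 2: reformulation.} With $x=t\nu/r$, define $\Phi=(\Phi^1,\Phi^2)$ by
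\begin{align*}
\Phi^1_i&=r_i-\sum_jW_{ij}\big(c_j\cos(\psi_i-\psi_j)+x_j\sin(\psi_i-\psi_j)\big),\\
\Phi^2_i&=\av\psi+\sum_jW_{ij}\big(c_j\sin(\psi_i-\psi_j)-x_j\cos(\psi_i-\psi_j)\big).
\end{align*}
The equation $\Phi=0$ says that $Wu^\pm=e^{\pm\ii\psi}(r\pm\ii\av\psi)$. In that case reversibility gives
\[
0=\sum_i\mu_i\big(u_i^+(Wu^-)_i-u_i^-(Wu^+)_i\big)=2\ii\sum_i\mu_i\big(t\nu_i-c_i\av\psi\big).
\]
This forces $\av\psi=0$. So $\Phi=0$ is equivalent to \eqref{eq:field}.

\emph{Step 3: contraction.} Put $r^0=Wc$, $x^0=t\nu/r^0$ and $Y=W[x^0/r^0]$. Extend $1/z$ and $1/z^2$ from $\{\Re z\ge\rho/4\}$ to $\C$ by projecting onto this half-plane. Their suprema and Lipschitz constants are $\lesssim1$, so (H3) gives
\[
\|Wx^0\|_\infty\lesssim\delta,\qquad\|YW\|_\infty\lesssim\delta .
\]
At $(r,\psi)=(r^0,0)$ we have $\Phi=(0,-Wx^0)$, and the Jacobian is
\[
J=\begin{pmatrix}I&W[x^0]-[Wx^0]\\ Y&\mathcal L_c\end{pmatrix}.
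\]
Its Schur complement $\mathcal L_c-YW[x^0]+Y[Wx^0]$ is within $M^C\delta$ of $\mathcal L_c$. By Step 1, $\|J^{-1}\|_\infty\lesssim1$.

Since $W|c|\le2M$, the second derivative of $\Phi$ has norm $\lesssim1$ on the maximum-norm ball of radius $\rho/8$ about $(r^0,0)$. Thus, for $\kappa=M^{-C}$ small enough, $\mathrm{id}-J^{-1}\Phi$ is a $\frac12$-contraction on the ball of radius $\kappa$. It moves the center by at most $M^C\delta$. Existence, uniqueness, holomorphy and the bounds follow. The symmetries follow from uniqueness.
\end{proof}

We next show that these coordinates reach an equilibrium at the true critical coupling.

\begin{lemma}\label{lem:critical}
\begin{enumerate}[(i)]
\item $\tc\ge(1-\delta^{1/3})t_*$.
\item There is $\hat c\in[-1,1]^n$ with $|\hat c|\in\mathcal C$ and $\|\hat c-|\hat c|\|_1\le\kappa/4$ such that $\hat r=r(\hat c,\tc)$ satisfies
\[
\rho/4\le\hat r\le1,\qquad\hat c^2=1-\tc^2\nu^2/\hat r^2 .
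\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\epsilon=\delta^{1/3}$. Regarding part (i), choose $b\in[0,1]^n$ with $t_*|\nu|\le\sqrt{1-b^2}\circ Wb$. By Lemma~\ref{lem:mf}(ii), the box $\{c\in\R^n\mid b\le c\le1\}$ lies in $\mathcal C$. Let $t=(1-\epsilon)t_*$. On this box,
\[
r(c,t)\ge Wb-M^C\delta\ge(1-\epsilon)Wb ,
\]
by Lemma~\ref{lem:elim} and \eqref{eq:Wc}. So $c\mapsto\sqrt{1-t^2\nu^2/r(c,t)^2}$ maps the box into itself. Brouwer's theorem gives a fixed point, and \eqref{eq:theta} gives an equilibrium.

Regarding part (ii), take any equilibrium $\theta$ at $\tc$, and let $h,v$ be as in Lemma~\ref{lem:approx}. Put $b=|v|$ and $m=Wb-|Wv|$. By part (i), Lemma~\ref{lem:mf}(ii) applies with $3\epsilon$ in place of $\epsilon$. It gives
\[
b\in\mathcal C,\qquad\|\nu^2m\|_1\lesssim\epsilon,\qquad\tfrac1n\#\{j\mid b_j<\sqrt\epsilon\}\lesssim\sqrt\epsilon .
\]
Write $v=b\circ z$ and $Wv=|Wv|\circ z'$, where $|z|=|z'|=\one$. Then $2m_j=\sum_lW_{jl}b_l|z_l-z_j'|^2$. Separating the indices with $b_l<\sqrt\epsilon$, we get
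\[
\sum_{j,l}\mu_j\nu_j^2W_{jl}|z_l-z'_j|^2\lesssim\sqrt\epsilon .
\]
Since $\ell$ is even, we may apply the Cauchy--Schwarz inequality along the chain $z_{X_0},z'_{X_1},z_{X_2},\dots,z_{X_\ell}$. By reversibility and $|\nu|\le1$,
\[
\sum_{i,j}\mu_i(V^{\ell-1}W)_{ij}|z_i-z_j|^2=\mathbb E\big[\nu_{X_1}^2\cdots\nu_{X_{\ell-1}}^2|z_{X_0}-z_{X_\ell}|^2\big]\lesssim\sqrt\epsilon .
\]
By (H2), after a rotation of $\theta$ we have $\|z-1\|_1\lesssim\epsilon^{1/4}$. Consequently
\[
\|v-b\|_1+\|h-Wb\|_\infty\lesssim\epsilon^{1/4}.
\]

Since $Wb\ge\rho/2$, we can write $h=\hat re^{\ii\hat\psi}$ with $\epsilon<\hat r\le1$ and $\|\hat r-Wb\|_\infty+\|\hat\psi\|_\infty\lesssim\epsilon^{1/4}$. A further small rotation makes $\av{\hat\psi}=0$ and preserves these bounds. Put $\hat c=\cos(\theta-\hat\psi)$. The equilibrium equation says $\sin(\theta-\hat\psi)=\tc\nu/\hat r$, and so $v=e^{\ii\hat\psi}\hat c$. Therefore $|\hat c|=b$ and $\|\hat c-b\|_1\lesssim\epsilon^{1/4}$.

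Finally, $(\hat r,\hat\psi)$ solves \eqref{eq:field} at $(\hat c,\tc)$ and is within $\kappa$ of $(W\hat c,0)$. By uniqueness in Lemma~\ref{lem:elim}, $\hat r=r(\hat c,\tc)$.
\end{proof}

The critical equilibrium now serves as a barrier for the complex solutions. We use one standard fact~\cite[Sec.~9.3]{Lloyd}. Let $H$ be a holomorphic map from a bounded domain of $\C^n$ to $\C^n$, continuous on the closure and nonzero on the boundary. If its Brouwer degree at $0$ is one, then $H$ has exactly one zero, and its Jacobian there is invertible.

\begin{theorem}[\textbf{Holomorphic continuation to the critical disc}]\label{thm:branch}
Equation \eqref{eq:norm} has a holomorphic solution $\theta(t)$ on $|t|<\tc$ with $\theta(0)=0$ and $\|B^\top\theta(t)\|_\infty\le4$. For $0\le t<\tc$ it is real, and the kernel of $B\mathcal A[\cos(B^\top\theta(t))]B^\top$ is spanned by $\one$.
\end{theorem}

\begin{proof}
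Take $\hat c,\hat r$ from Lemma~\ref{lem:critical} and put $\hat x=\tc\nu/\hat r$. Then $\hat x^2=1-\hat c^2$, and $\hat x^2\ge\nu^2/16$ because $\tc\ge\frac14$. Since $r$ is even in $t$, it is a holomorphic function $R(c,\tau)$ of $c\in\mathcal U$ and $\tau=t^2/\tc^2$, for $|\tau|<4$.

For $w$ in the closed unit polydisc put $c(w)=\sqrt{1-\hat x^2w}$. By \eqref{eq:sqrt},
\begin{equation}\label{eq:cw}
|1-c(w)|\le1-|\hat c|,\qquad\Re c(w)-|\hat c|\ge\tfrac12\hat x^2(1-\Re w).
\end{equation}
In particular $|c(w)|\ge|\hat c|$, so $c(w)\in\mathcal C$. For $|\tau|<1$ define
\[
H_\tau(w)=w-\tau\,\hat r^2/R(c(w),\tau)^2 .
\]
Steps 1--3 show that every zero of $H_\tau$ in the closed polydisc satisfies $\|w\|_\infty\le|\tau|$. Fix such a zero, and write
\[
c=c(w),\quad r=R(c,\tau),\quad\sigma=\Re c-\hat c,\quad y=1-\Re w,\quad\zeta=1-\Re\tau .
\]
The quantities $\sigma,y,\zeta$ are nonnegative. Squaring $|1-c|\le1-\hat c$ gives $|c-\hat c|^2\le2(1-\hat c)\sigma$. With \eqref{eq:cw}, we therefore have
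\begin{equation}\label{eq:gaps}
|c-\hat c|^2\le4\sigma,\qquad|1-w|^2\le2y,\qquad|1-\tau|^2\le2\zeta,\qquad\sigma\ge2^{-5}\nu^2y .
\end{equation}

\emph{Step 1: the error is small relative to the gaps.}
Let $E(c,\tau)=R(c,\tau)-Wc$ and $D=\|c-\hat c\|_1+|\tau-1|$. By Lemma~\ref{lem:elim}, each $E_i$ is bounded by $M^C\delta$ on its domain. This domain contains the ball of radius $\kappa/2$ about $(\hat c,1)$ in the norm defining $D$. By Cauchy's estimates, the derivative $\Lambda_i$ of $E_i$ at $(\hat c,1)$ has norm $\lesssim\delta$, and
\[
|E_i(c,\tau)-E_i(\hat c,1)-\Lambda_i(c-\hat c,\tau-1)|\lesssim\delta D^2 .
\]
For $D\ge\kappa/4$, this last inequality follows directly from the bounds on $E_i$ and $\Lambda_i$.

The form $\Lambda_i$ has real coefficients, so $\Re\Lambda_i(c-\hat c,\tau-1)=\Lambda_i(\sigma,-\zeta)$. By \eqref{eq:gaps}, $D^2\le8\|\sigma\|_1+4\zeta$, and clearly $D\le5$. Therefore
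\begin{align}
\Re r-\hat r&\ge W\sigma-M^C\delta(\|\sigma\|_1+\zeta),\label{eq:re}\\
\|r-\hat r\|_\infty^2&\lesssim\|\sigma\|_1+\delta^2\zeta .\label{eq:abs}
\end{align}

\emph{Step 2: $\zeta\lesssim\|\sigma\|_1$.}
For each $j$ we have $\tau=w_jr_j^2/\hat r_j^2$, with $\hat r_j\ge\rho/4$ and $|r_j|\le2$. By \eqref{eq:re} and $W\sigma\ge0$,
\[
1-|\tau|\le1-|w_j|+M^C\delta(\|\sigma\|_1+\zeta)\le y_j+M^C\delta(\|\sigma\|_1+\zeta).
\]
Also $|1-\tau|\le|1-w_j|+|1-r_j^2/\hat r_j^2|$. Using \eqref{eq:gaps} and \eqref{eq:abs}, we find
\[
\zeta\le1-|\tau|+\tfrac12|1-\tau|^2\lesssim y_j+\|\sigma\|_1+\delta\zeta .
\]
Absorb the last term, multiply by $\nu_j^2$ and average over $j$. The last inequalities in \eqref{eq:basic} and \eqref{eq:gaps} give $\zeta\lesssim\|\sigma\|_1$.

\emph{Step 3: mixing overcomes the error.}
By Step 2, \eqref{eq:re} becomes
\[
\Re r-\hat r\ge W\sigma-\alpha,\qquad\alpha=M^C\delta\|\sigma\|_1 .
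\]
We also have $y_j\ge\frac12(|r_j|-\hat r_j)$. This is trivial when $|r_j|\le\hat r_j$. Otherwise $y_j\ge1-|w_j|\ge1-\hat r_j/|r_j|$, and $|r_j|\le2$.

Thus \eqref{eq:gaps} gives $\sigma\ge2^{-6}[\nu^2](W\sigma-\alpha)$, and so $W\sigma\ge2^{-6}VW\sigma-\alpha$. Iterate this inequality $\ell-1$ times, using $V\one\le\one$, and apply (H2):
\[
\Re r-\hat r\ge2^{-6\ell}V^{\ell-1}W\sigma-\ell\alpha\ge\Big(\frac{2^{-6\ell}}M-\ell M^C\delta\Big)\|\sigma\|_1\ge0 .
\]
Hence $|r|\ge\hat r$, and $\|w\|_\infty\le|\tau|<1$.

\emph{Step 4: degree.}
For $|\tau|<1$, the map $H_\tau$ has no zero on the boundary of the polydisc, and $H_0$ is the identity. So $H_\tau$ has degree one. It has a unique zero $w(\tau)$, which is nondegenerate and hence holomorphic in $\tau$.

Take $c=c(w(\tau))$ in Lemma~\ref{lem:elim}. Then $x=t\nu/r$ satisfies $x^2=\hat x^2w(\tau)$, so $|x|<1$ and $c=\sqrt{1-x^2}$. Formula \eqref{eq:theta} defines a holomorphic solution of \eqref{eq:norm} on $|t|<\tc$. It vanishes at $t=0$, and by uniqueness it is real for real $t$. Since $|\arcsin x|\le\pi/2$ on the unit disc, $\|B^\top\theta\|_\infty\le\pi+M^C\delta\le4$.

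\emph{Step 5: nondegeneracy.}
Fix $0\le t<\tc$ and a real vector $\vartheta$ in the kernel of $B\mathcal A[\cos(B^\top\theta)]B^\top$. For small real $s$ let $\theta_s$ be a rotation of $\theta+s\vartheta$, and write $We^{\ii\theta_s}=r_se^{\ii\psi_s}$ with $(r_s,\psi_s)$ near $(r,\psi)$. Choose the rotation smoothly so that $\av{\psi_s}=0$. Put $c_s=\cos(\theta_s-\psi_s)$ and $w_s=\tau\hat r^2/r_s^2$.

Since $\vartheta$ is in the kernel, $\sin(\theta_s-\psi_s)=t\nu/r_s+O(s^2)$. Hence $c_s=c(w_s)+O(s^2)$, and $\Phi(r_s,\psi_s)=O(s^2)$ at the parameter $(c_s,t)$. The contraction in Lemma~\ref{lem:elim} gives
\[
(r_s,\psi_s)=\big(r(c_s,t),\psi(c_s,t)\big)+O(s^2).
\]
It follows that $H_\tau(w_s)=O(s^2)$. By Step 4, $w_s=w(\tau)+O(s^2)$. Then $c_s$, $r_s$, $\psi_s$ and $\theta_s$ are all constant up to $O(s^2)$. So $\vartheta$ is a multiple of $\one$.
\end{proof}

\end{document}
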